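\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqe}{\mathrm{sq}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Asymptotically optimal uniform continuity bounds for entanglement of formation and squashed entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two finite-dimensional bipartite states are within normalized trace distance $\eps$. The smaller party has dimension $d\geq2$, and the dimension of the other is unrestricted. By how much can their entanglement differ? For entanglement of formation, I prove a bound that is saturated at $d$ or more nontrivial values of $\eps$ and is optimal up to a factor $1-O(1/d)$ at all others. In particular, the largest possible difference is $(\eps/2+\sqrt{\eps(1-3\eps/4)})\ln d+O(\sqrt{\eps})$. For squashed entanglement it is, up to an additive constant, $(\eps/2+\sqrt{\eps(1-\eps)})\ln d$ when $\eps\leq1/2$ and $\frac12(1+\eps)\ln d$ otherwise. For entanglement cost it has order $\sqrt{\eps}\ln d$, with the best constant left open. Thus the square root in the known continuity bounds for these three measures, which is absent for conditional entropy, cannot be removed.
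\end{abstract}

In \cite{W20}, Wilde obtained the following estimate for finite-dimensional states $\rho_{AB}$ and $\sigma_{AB}$ with $\frac12\Vert\rho-\sigma\Vert_1\leq\eps$:
\begin{equation}
|E_F(\rho)-E_F(\sigma)|\leq\delta\ln(d-1)+h(\delta),\qquad\delta:=\sqrt{\eps(2-\eps)},\label{eq:wilde}
\end{equation}
provided that $\delta\leq1-1/d$. Here $d=\min\{d_A,d_B\}$, entropies are measured in nats, $h(x):=-x\ln x-(1-x)\ln(1-x)$, and
\begin{equation}
E_F(\rho):=\min\Big\{\sum_xp_xH(A)_{\psi_x}:\rho_{AB}=\sum_xp_x|\psi_x\rangle\langle\psi_x|\Big\}
\end{equation}
is the entanglement of formation \cite{BDSW96}. The estimate refines those of Nielsen \cite{N00} and Winter \cite{Winter16}. It is deduced from an optimal continuity bound for the conditional entropy of classical--quantum states, which in turn rests on \cite{AS19}. Optimality is not inherited, however. The deduction passes through purifications, and this replaces $\eps$ by $\delta\approx\sqrt{2\eps}$.

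Estimates like \eqref{eq:wilde} are the standard means of controlling errors in asymptotic entanglement theory, and the same square root appears for other measures. For the entanglement cost $E_C(\rho)=\lim_m\frac1mE_F(\rho^{\otimes m})$ \cite{HHT01}, the known bounds have leading term $2\delta\ln d$ \cite{Winter16,BLT25}. The squashed entanglement $E_{\sqe}(\rho)$ is the infimum of $\frac12I(A;B|E)$ over finite-dimensional extensions of $\rho_{AB}$ \cite{CW04}. Its continuity was proved in \cite{AF04}, and \cite{Shi17} gives the leading term $\delta\ln d$. The recent bound for distillable entanglement has leading term $4\sqrt\eps\ln d$ \cite{SS26}. For conditional entropy, the optimal bound is now known in full generality \cite{BCKLZ26}, and there are also bounds in terms of fidelity \cite{LKAT23,TT26}. These results do not decide whether the correct coefficient of $\ln d$ for the entanglement measures is of order $\eps$ or $\sqrt\eps$.

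In this note, I determine that coefficient exactly for $E_F$ and $E_{\sqe}$, and up to a constant factor for $E_C$. For $d\geq2$ and $\eps\in[0,1]$, let
\begin{equation}
\Omega_F(d,\eps):=\sup\big\{|E_F(\rho)-E_F(\sigma)|:\tfrac12\Vert\rho_{AB}-\sigma_{AB}\Vert_1\leq\eps\big\},
\end{equation}
where the supremum also runs over all finite-dimensional systems with $\min\{d_A,d_B\}\leq d$. Define $\Omega_C$ and $\Omega_{\sqe}$ in the same way. The results below imply that
\begin{align}
\Omega_F(d,\eps)&=u(\eps)\ln d+O(\sqrt\eps),&u(\eps)&:=\frac\eps2+\sqrt{\eps\Big(1-\frac{3\eps}4\Big)},\label{eq:u}\\
\Omega_{\sqe}(d,\eps)&=v(\eps)\ln d+O(1),&v(\eps)&:=\frac\eps2+\begin{cases}\sqrt{\eps(1-\eps)},&\eps\leq\frac12,\\ \frac12,&\eps\geq\frac12,\end{cases}\label{eq:v}
\end{align}
and $\Omega_C(d,\eps)=\Theta(\sqrt\eps\ln d)$. All implied constants in this note are absolute. For $0<\eps<1$ one has $\eps<v<u$, and the identity $u^2=\eps(1-\eps+u)$ gives $\sqrt\eps<u<\delta$.

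For entanglement of formation there is a more precise answer in each dimension. Let $\alpha_d:=\arccos(1/\sqrt d)$, and define
\begin{equation}
f(\alpha):=\sin^2\!\alpha\,\ln(d-1)+h(\sin^2\!\alpha),\qquad\alpha\in[0,\alpha_d].
\end{equation}
This function increases strictly from $0$ to $\ln d$. It is the entropy of the distribution
\begin{equation}
\Big(\cos^2\!\alpha,\frac{\sin^2\!\alpha}{d-1},\ldots,\frac{\sin^2\!\alpha}{d-1}\Big).\label{eq:fano}
\end{equation}
For $\eps=\sin^2\theta$ with $\theta\in[0,\alpha_d]$, set
\begin{equation}
w_d(\eps):=\eps\ln d+\max_{\theta\leq\beta\leq\alpha_d}J_\theta(\beta),\qquad J_\theta(\beta):=(1-\eps)f(\beta)-f(\beta-\theta),\label{eq:w}
\end{equation}
and set $w_d(\eps):=\ln d$ for $\eps\geq1-1/d$. By symmetry and a local embedding, we can always take $d_A=d$. I write $\psi$ for the projection onto a unit vector $|\psi\rangle$.

\begin{theorem}\label{thm:upper}
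Let $d\geq2$ and $\eps\in[0,1]$. If $\rho_{AB}$ and $\sigma_{AB}$ are finite-dimensional states with $\min\{d_A,d_B\}\leq d$ and $\frac12\Vert\rho-\sigma\Vert_1\leq\eps$, then
\begin{equation}
|E_F(\rho)-E_F(\sigma)|\leq w_d(\eps).\label{eq:main}
\end{equation}
Moreover, with $u=u(\eps)$,
\begin{align}
w_d(\eps)&=u\ln d+O(\sqrt\eps),\label{eq:w-asym}\\
w_d(\eps)&\leq u\ln(d-1)+h(u)\qquad\text{if }u\leq1-1/d.\label{eq:w-closed}
\end{align}
In particular, \eqref{eq:main} is strictly stronger than \eqref{eq:wilde} whenever $0<\delta\leq1-1/d$.
\end{theorem}

\begin{proof}
The plan is to apply a single filter to every member of an optimal decomposition of $\sigma$. This decomposes all of $\rho$ except for a remainder of weight at most $\eps$. The change of entanglement of each member is then bounded sharply, and the bounds are averaged.

\step{Step 1: The filter.} There is an operator $G$ on $AB$ such that
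\begin{equation}
0\leq G\leq I,\qquad G\sigma G\leq\rho,\qquad\Tr[(I-G^2)\sigma]\leq\eps.\label{eq:G}
\end{equation}
This is the geometric-mean version of the Datta--Renner lemma \cite{DR09}, due to Regula, Lami, and Datta \cite{RLD25}. (The function $u$ also arises in their gentle measurement lemma.) To verify it, let $M:=\rho+(\sigma-\rho)_+$, so that $M\geq\rho$ and $M\geq\sigma$. With inverses taken on the support, put
\begin{equation}
G:=M^{-1/2}(M^{1/2}\rho M^{1/2})^{1/2}M^{-1/2}.
\end{equation}
Operator monotonicity of the square root gives $G\leq I$. Also $G\sigma G\leq GMG=\rho$, and $\Tr[(I-G^2)\sigma]\leq\Tr[(I-G^2)M]=\Tr[M-\rho]\leq\eps$.

Given a unit vector $|\psi\rangle$ on $AB$ and possibly further systems, define $\eta\in[0,1]$ and a unit vector $|\phi\rangle$ by
\begin{equation}
G|\psi\rangle=\sqrt{1-\eta}\,|\phi\rangle,\label{eq:eta}
\end{equation}
with $|\phi\rangle$ arbitrary if $\eta=1$. Since $G\geq G^2$, we have
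\begin{equation}
|\langle\psi|\phi\rangle|\geq\sqrt{1-\eta}.\label{eq:overlap}
\end{equation}

\step{Step 2: Pure states.} I claim that unit vectors on $AB$ satisfy
\begin{equation}
\big|f^{-1}(H(A)_\psi)-f^{-1}(H(A)_\phi)\big|\leq\arccos|\langle\psi|\phi\rangle|.\label{eq:angle}
\end{equation}
Put $\ell=\ell(\alpha):=\ln((d-1)\cot^2\alpha)$, which is positive on $(0,\alpha_d)$. Then
\begin{equation}
f'=\ell\sin2\alpha,\qquad f''=2\ell\cos2\alpha-4,\qquad f'''=-4\ell\sin2\alpha-8\cot2\alpha.\label{eq:derivs}
\end{equation}
We first show that a distribution $p$ on $d$ points with $H(p)=f(\alpha)$, where $0<\alpha<\alpha_d$, obeys
\begin{equation}
\sum_ip_i\ln^2p_i-H(p)^2\leq\tfrac14f'(\alpha)^2.\label{eq:var}
\end{equation}
(The corresponding maximization without the entropy constraint was solved in \cite{RW15}.) The distribution \eqref{eq:fano} gives equality, so it suffices to show that it is a maximizer.

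Let $p$ maximize $\sum_ip_i\ln^2p_i$ subject to normalization and $H(p)=f(\alpha)$. The left side of \eqref{eq:var} is then positive, so $p$ has two different positive entries. The Jacobian of the two constraints with respect to these entries is invertible. If some other entry were zero, we could raise it to a small $s>0$ and restore both constraints by changing these two entries by $O(s\ln(1/s))$, with a constant depending on $p$. The gain $s\ln^2s$ would dominate this change, a contradiction. Hence all entries are positive.

There are therefore Lagrange multipliers $a,b$ such that $\Lambda(x):=x\ln^2x+ax\ln x+bx$ satisfies $\Lambda'(p_i)=0$ for all $i$. As $\Lambda'$ is a monic quadratic polynomial in $\ln x$, the entries take exactly two values $s<t$, and $\Lambda''(t)=t^{-1}\ln(t/s)>0$. If two entries were equal to $t$, raising one and lowering the other would be a direction tangent to both constraints on which the Hessian of the Lagrangian is positive. This is impossible at a maximum. So $p$ is a permutation of \eqref{eq:fano}, which proves \eqref{eq:var}.

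Now let $p$ and $q$ be the decreasingly ordered spectra of $\psi_A$ and $\phi_A$. Von Neumann's trace inequality gives $|\langle\psi|\phi\rangle|\leq\sum_i\sqrt{p_iq_i}$. It is thus enough to bound $|f^{-1}(H(p))-f^{-1}(H(q))|$ by the angle between $\sqrt p$ and $\sqrt q$, and by continuity we may assume that all entries are positive. Following \cite{LKAT23}, join $\sqrt p$ to $\sqrt q$ by a unit-speed great-circle arc $x(s)$. Write $f(\alpha(s))$ for the entropy of $(x_i(s)^2)_i$. Using $\sum_ix_i\dot x_i=0$, the Cauchy--Schwarz inequality, and \eqref{eq:var}, we get
\begin{equation}
\Big|\frac{d}{ds}f(\alpha(s))\Big|=2\Big|\sum_i\dot x_ix_i\big(\ln x_i^2+f(\alpha(s))\big)\Big|\leq f'(\alpha(s)).
\end{equation}
So $|\dot\alpha|\leq1$, except possibly at one point where the distribution is uniform. Integrating proves \eqref{eq:angle}.

\step{Step 3: The function $w_d$ is concave and nondecreasing.} On $(0,\alpha_d)$, define $k:=f''/f'$ and $\varphi:=\arctan(k/2)$. From \eqref{eq:derivs},
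\begin{equation}
-k'=\frac{4(\ell^2+4-2\ell\cos2\alpha)}{(f')^2},\qquad k^2+4=\frac{4(\ell^2+4-4\ell\cos2\alpha)}{(f')^2},
\end{equation}
and therefore
\begin{equation}
\varphi'=\frac{2k'}{k^2+4}=-1-\frac{\ell^2+4}{\ell^2+4-4\ell\cos2\alpha}<-1.\label{eq:riccati}
\end{equation}
In particular, $k$ is strictly decreasing. Since $f''$ is positive near $0$ and equals $-4$ at $\alpha_d$, it has a unique zero $\beta_*$.

Fix $\theta\in(0,\alpha_d)$. As $\beta$ runs from $\theta$ to $\alpha_d$, the ratio $f'(\beta)/f'(\beta-\theta)$ decreases strictly from $\infty$ to $0$. Hence $J_\theta$ has a unique maximizer $\beta=\beta(\theta)\in(\theta,\alpha_d)$. With $\alpha:=\beta-\theta$, it is characterized by $f'(\alpha)=\cos^2\!\theta\,f'(\beta)$, that is,
\begin{equation}
\int_0^\theta2\tan\varphi(\alpha+s)\,ds=-2\ln\cos\theta=\int_0^\theta2\tan(\theta-s)\,ds.\label{eq:crit}
\end{equation}
The function $s\mapsto\varphi(\alpha+s)-(\theta-s)$ is strictly decreasing by \eqref{eq:riccati}, and it changes sign on $[0,\theta]$ by \eqref{eq:crit}. Thus $k(\alpha)>2\tan\theta$ and $k(\beta)<0$, so that
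\begin{equation}
\beta_*<\beta(\theta)<\beta_*+\theta.\label{eq:beta-range}
\end{equation}
The implicit function theorem shows that $\beta(\theta)$ is smooth, with
\begin{equation}
\beta'(\theta)=\frac{k(\alpha)-2\tan\theta}{k(\alpha)-k(\beta)}>0.
\end{equation}
Together with \eqref{eq:beta-range} and $\beta(\theta)>\theta$, this shows that
\begin{equation}
\theta\mapsto\beta(\theta)\ \text{ is an increasing bijection from }(0,\alpha_d)\text{ onto }(\beta_*,\alpha_d).\label{eq:bijection}
\end{equation}
Differentiating \eqref{eq:w} at the maximizer gives
\begin{equation}
w_d'(\eps)=\ln d-f(\beta)+\frac{f'(\alpha)}{\sin2\theta}=\ln d-f(\beta)+\tfrac12f'(\beta)\cot\theta.
\end{equation}
This is positive. It decreases with $\theta$, because $f'$ is positive and decreasing on $(\beta_*,\alpha_d)$. Finally, $w_d$ is continuous on $[0,1]$ and constant from $1-1/d$ onward, so it is concave and nondecreasing on $[0,1]$.

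\step{Step 4: Averaging.} Let $\sigma=\sum_xp_x\psi_x$ be an optimal decomposition, and define $\eta_x$ and $\phi_x$ by \eqref{eq:eta}. By \eqref{eq:G},
\begin{equation}
\rho=\sum_xp_x(1-\eta_x)\phi_x+Q,\qquad Q\geq0,\qquad\Tr Q=\sum_xp_x\eta_x\leq\eps.
\end{equation}
Decomposing $Q$ arbitrarily, we obtain
\begin{equation}
E_F(\rho)-E_F(\sigma)\leq\sum_xp_x\big[\eta_x\ln d+(1-\eta_x)H(A)_{\phi_x}-H(A)_{\psi_x}\big].
\end{equation}
Each bracket is at most $w_d(\eta_x)$. This is clear if $\eta_x\geq1-1/d$. Otherwise write $\eta_x=\sin^2\theta$ and $H(A)_{\phi_x}=f(\beta)$. If $\beta\geq\theta$, then $H(A)_{\psi_x}\geq f(\beta-\theta)$ by \eqref{eq:overlap} and \eqref{eq:angle}, and the bracket is at most $\eta_x\ln d+J_\theta(\beta)$. If $\beta<\theta$, it is at most $\eta_x\ln d+J_\theta(\theta)$. Step~3 and Jensen's inequality now give $E_F(\rho)-E_F(\sigma)\leq w_d(\eps)$. Exchanging the two states proves \eqref{eq:main}.

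\step{Step 5: Estimates for $w_d$.} The case $\eps=0$ is trivial. If $\eps\geq1-1/d$, then $0\leq1-u<1/d$, so \eqref{eq:w-asym} holds and \eqref{eq:w-closed} is vacuous. Otherwise consider
\begin{equation}
U(\beta):=\eps+(1-\eps)\sin^2\!\beta-\sin^2(\beta-\theta)=\sqrt{\eps(1-\eps)}\sin2\beta+\eps\sin^2\!\beta.
\end{equation}
This quadratic form in $(\cos\beta,\sin\beta)$ has eigenvalues $u$ and $\eps-u$. Explicitly,
\begin{equation}
U(\beta)=u-(2u-\eps)\sin^2(\beta-\hat\beta),\qquad\hat\beta:=\arctan\frac{u}{\sqrt{\eps(1-\eps)}}\geq\theta.
\end{equation}
Taking $\beta=\min\{\hat\beta,\alpha_d\}$ shows that the maximum of $U$ on $[\theta,\alpha_d]$ lies between $u-2\sqrt\eps/d$ and $u$. The function $f(\alpha)-\sin^2\!\alpha\,\ln d$ is bounded and Lipschitz, uniformly in $d$. Hence $\eps\ln d+J_\theta(\beta)=U(\beta)\ln d+O(\theta)$, and \eqref{eq:w-asym} follows.

For \eqref{eq:w-closed}, note that $\tilde f(x):=x\ln(d-1)+h(x)$ is concave and vanishes at $0$, so it is subadditive. Put $x=\sin^2(\beta-\theta)$ and $y=\eps(1-1/d)+(1-\eps)\sin^2\beta$. Then $0\leq y-x\leq U(\beta)\leq u$, and
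\begin{equation}
\eps\ln d+J_\theta(\beta)\leq\tilde f(y)-\tilde f(x)\leq\tilde f(y-x)\leq\tilde f(u),
\end{equation}
because $\tilde f$ increases on $[0,1-1/d]$.
\end{proof}

\bigskip

Each inequality in Step~4 looks as though it could be wasteful, but all of them can hold with equality at once.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, with no restriction on the dimension of the larger party.
\begin{enumerate}
\item[(a)] For every integer $n\geq2$ such that
\begin{equation}
(n-d+1)\ln n<2(n+d-1),\label{eq:n-cond}
\end{equation}
there are a number $\eps_n\in(0,1-1/d)$ and a pair of commuting states that saturate \eqref{eq:main} with $\eps=\eps_n$. The numbers $\eps_n$ are distinct, and there are at least $d$ of them. The bound is also saturated for all $\eps\geq1-1/d$.
\item[(b)] There are absolute constants $K,c>0$ such that, for all $\eps\in[0,1]$, both $\Omega_F(d,\eps)$ and $\Omega_C(d,\eps)$ are at least
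\begin{equation}
\max\Big\{\Big(1-\frac Kd\Big)w_d(\eps),\ c\sqrt\eps\ln d\Big\}.\label{eq:lower}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The examples are built from the Choi state of the optimal $1\to n$ cloning channel \cite{Werner98}. For $n=1$, the states $\sigma$ below are the isotropic states treated by Terhal and Vollbrecht \cite{TV00}. For $d=2$, they are the rotationally invariant states treated by Manne and Caves \cite{MC05}, from whose formula a square-root singularity can already be read off.

\step{Step 1: A highly entangled subspace.} Fix $n\geq1$, put $N:=n+d-1$, and define $\beta_n\in(0,\alpha_d]$ by $\cos^2\beta_n=n/N$. Let $S_n$ be the symmetric subspace of $(\mathbb C^d)^{\otimes n}$, and let $a_1,\ldots,a_d$ be the bosonic annihilation operators. For a unit vector $z\in\mathbb C^d$, write $|z^n\rangle:=|z\rangle^{\otimes n}$. With $dz$ the invariant probability measure, we have
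\begin{equation}
a_i|z^n\rangle=\sqrt n\,z_i|z^{n-1}\rangle,\qquad\int|z^n\rangle\langle z^n|\,dz=\frac{I_{S_n}}{\dim S_n}.\label{eq:coherent}
\end{equation}
Since $\sum_ia_ia_i^\dagger=N$ on $S_{n-1}$, the map
\begin{equation}
V:=\frac1{\sqrt N}\sum_{i=1}^d|i\rangle\otimes a_i^\dagger\ :\ S_{n-1}\to\mathbb C^d\otimes S_n
\end{equation}
is an isometry. Put $P:=VV^\dagger$, $\pi_0:=P/\Tr P$, and $\mathcal N(X):=\Tr_{S_n}[VXV^\dagger]$. For a state $X$,
\begin{equation}
\langle i|\mathcal N(X)|j\rangle=\frac1N\big(\delta_{ij}+\Tr[Xa_i^\dagger a_j]\big).
\end{equation}
The matrix $(\Tr[Xa_i^\dagger a_j])_{ij}$ is positive semi-definite with trace $n-1$. So $\mathcal N(X)$ is a mixture of states with spectrum $(n/N,1/N,\ldots,1/N)$, and its entropy is at least $f(\beta_n)$.

By \eqref{eq:coherent}, the channel $\mathcal N$ has a family of Kraus operators proportional to
\begin{equation}
(I\otimes\langle z^n|)V=\cos\beta_n\,|\bar z\rangle\langle z^{n-1}|,\label{eq:kraus}
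\end{equation}
where the bar denotes complex conjugation. These have rank one, so $\mathcal N$ is entanglement breaking. Shor proved that minimum output entropy is additive when one of the two channels is entanglement breaking \cite{Shor02} (see \cite{VDC02} for the application to entanglement cost). Consequently, every unit vector in the support of $\pi_0^{\otimes j}$ has entanglement at least $jf(\beta_n)$.

\step{Step 2: Mixing in noise.} Complete $z$ to an orthonormal basis $z,y_2,\ldots,y_d$, let $a^\dagger(y):=\sum_i\langle i|y\rangle a_i^\dagger$, and define
\begin{equation}
|\xi_z\rangle:=|\bar z\rangle\otimes|z^n\rangle,\qquad|\zeta_z\rangle:=\frac1{\sqrt{d-1}}\sum_{j=2}^d|\bar y_j\rangle\otimes a^\dagger(y_j)|z^{n-1}\rangle.
\end{equation}
The vectors $|z^n\rangle$ and $a^\dagger(y_j)|z^{n-1}\rangle$ are orthonormal, so $\cos\alpha\,|\xi_z\rangle+\sin\alpha\,|\zeta_z\rangle$ has entanglement $f(\alpha)$ for $\alpha\in[0,\alpha_d]$. Expanding $V$ in this basis gives
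\begin{equation}
|\phi_z\rangle:=V|z^{n-1}\rangle=\cos\beta_n|\xi_z\rangle+\sin\beta_n|\zeta_z\rangle.
\end{equation}
By \eqref{eq:kraus}, $P|\xi_z\rangle=\cos\beta_n|\phi_z\rangle$, and so
\begin{equation}
|\chi_z\rangle:=\sin\beta_n|\xi_z\rangle-\cos\beta_n|\zeta_z\rangle=\frac{(I-P)|\xi_z\rangle}{\sin\beta_n}.
\end{equation}
We have $\int\phi_z\,dz=\pi_0$, and $\pi_1:=\int\chi_z\,dz$ is a state orthogonal to $\pi_0$. The key point is that the cross term averages to zero. Indeed, \eqref{eq:coherent} gives
\begin{equation}
\int|\xi_z\rangle\langle z^{n-1}|\,dz=\frac1{\sqrt n}\sum_i|i\rangle\otimes\int|z^n\rangle\langle z^n|\,a_i^\dagger\,dz,
\end{equation}
which is a multiple of $V$. Since $(I-P)V=0$, it follows that $\int|\chi_z\rangle\langle\phi_z|\,dz=0$.

Let $\eps=\sin^2\theta$ with $0\leq\theta\leq\beta_n$. Then $(1-\eps)\pi_0+\eps\pi_1$ is the average over $z$ of the projections onto
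\begin{equation}
\cos\theta\,|\phi_z\rangle+\sin\theta\,|\chi_z\rangle=\cos(\beta_n-\theta)|\xi_z\rangle+\sin(\beta_n-\theta)|\zeta_z\rangle.
\end{equation}
By Carath\'eodory's theorem it is a finite mixture of them, so its entanglement of formation is at most $f(\beta_n-\theta)$.

\step{Step 3: The pair of states.} Let $A=\mathbb C^d$ and $B=S_n\oplus\mathbb C^d$, and let $\Phi$ be maximally entangled between $A$ and the second summand. The states
\begin{equation}
\rho:=(1-\eps)\pi_0+\eps\Phi,\qquad\sigma:=(1-\eps)\pi_0+\eps\pi_1\label{eq:pair}
\end{equation}
commute and satisfy $\frac12\Vert\rho-\sigma\Vert_1=\eps$. In each copy of $\rho$, the holder of $B$ can measure which summand is occupied, and $E_F$ does not increase on average under local measurements \cite{BDSW96}. Step~1 therefore gives $E_F(\rho^{\otimes m})\geq m[(1-\eps)f(\beta_n)+\eps\ln d]$ for all $m$. Step~2 gives $E_C(\sigma)\leq E_F(\sigma)\leq f(\beta_n-\theta)$. Thus
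\begin{equation}
\min\{E_F(\rho)-E_F(\sigma),\ E_C(\rho)-E_C(\sigma)\}\geq\eps\ln d+J_\theta(\beta_n).\label{eq:gap}
\end{equation}

Since $\ell(\beta_n)=\ln n$ and $\cos2\beta_n=(n-d+1)/N$, condition \eqref{eq:n-cond} says that $f''(\beta_n)<0$. For $n\geq2$ this means $\beta_n\in(\beta_*,\alpha_d)$. By \eqref{eq:bijection}, there is a unique $\theta_n$ with $\beta(\theta_n)=\beta_n$, and $\theta_n<\beta_n$. At $\eps_n:=\sin^2\theta_n$, the right side of \eqref{eq:gap} equals $w_d(\eps_n)$. Different $n$ give different $\eps_n$, and \eqref{eq:n-cond} holds for $n=2,\ldots,d+1$. Taking $n=1$ and $\theta=\beta_1=\alpha_d$ gives a difference of $\ln d$ at distance $1-1/d$. This proves (a).

\step{Step 4: The remaining values of $\eps$.} Let $0<\theta<\alpha_d$ and $\beta=\beta(\theta)$. Choose $n$ with $\beta_{n+1}<\beta\leq\beta_n$, and put $r:=\beta_n-\beta$. For real $x\geq1$, the derivative of $\arctan\sqrt{(d-1)/x}$ has magnitude $\sqrt{d-1}/(2\sqrt x\,(x+d-1))$, so $r\leq1/\sqrt d$. Because $J_\theta'(\beta)=0$, the right side of \eqref{eq:gap} falls short of $w_d(\eps)$ by
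\begin{equation}
J_\theta(\beta)-J_\theta(\beta_n)\leq r\int_0^r\big|\cos^2\!\theta\,f''(\beta+s)-f''(\beta-\theta+s)\big|\,ds.\label{eq:loss}
\end{equation}
Both arguments of $f''$ lie in $[s,\alpha_d]$, where $|f''|\leq2\ln(d/s^2)+4$. So \eqref{eq:loss} is $O(d^{-1}\ln d)$, which is $O(\sqrt\eps\,d^{-1}\ln d)$ if $\theta\geq\pi/16$.

Suppose that $\theta<\pi/16$. By \eqref{eq:derivs}, $\beta_*\to\pi/4$ as $d\to\infty$. For $d$ above an absolute threshold, \eqref{eq:beta-range} then puts both arguments in $[\pi/8,3\pi/8]$, where $f''$ and $f'''$ are $O(\ln d)$. The integrand is then $O(\theta\ln d)$, and \eqref{eq:loss} is again $O(\sqrt\eps\,d^{-1}\ln d)$.

For large $d$, we also have $w_d(\eps)\geq\frac12\sqrt\eps\ln d$ by \eqref{eq:w-asym}. This proves both bounds in \eqref{eq:lower} for all $d$ above an absolute constant $d_0$. For $d\leq d_0$, the first bound is trivial once $K\geq d_0$. For the second, \eqref{eq:gap} with $n=2$ gives a difference of at least $f(\beta_2)-f(\beta_2-\theta)$. On $[0,\beta_2]$ this is at least a positive multiple of $\theta$, because $f$ is strictly increasing and $f'(\beta_2)>0$. Monotonicity of $\Omega_F$ and $\Omega_C$ in $\eps$ covers larger $\theta$.
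\end{proof}

\bigskip

Theorems~\ref{thm:upper} and \ref{thm:lower} together give \eqref{eq:u}. The perturbation responsible for the square root is simply white noise. Under $\bar U\otimes U^{\otimes n}$, the space $\mathbb C^d\otimes S_n$ has two irreducible components, so $\pi_1$ is proportional to $I-P$. For $n=d-1$ and $\eps\leq1/2$, the state $\sigma$ in \eqref{eq:pair} is therefore $\pi_0$ mixed with the maximally mixed state, the latter having weight $\eps/(1-\frac1{2d})$. This admixture lowers the entanglement cost by at least $f(\pi/4)-f(\pi/4-\theta)\geq\sqrt{\eps(1-\eps)}\ln(d-1)$.

Applying the filter to one copy at a time gives an upper bound of matching order for the entanglement cost:

\begin{corollary}\label{cor:cost}
For all $d\geq2$ and $\eps\in[0,1]$,
\begin{equation}
u(\eps)\ln d-O(\sqrt\eps)\leq\Omega_C(d,\eps)\leq2(\sqrt\eps+\eps)\ln(2d).
\end{equation}
Moreover, $\Omega_C(d,\eps)=\Theta(\sqrt\eps\ln d)$, uniformly in $d$ and $\eps$.
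\end{corollary}

\begin{proof}
The lower bounds follow from \eqref{eq:lower} and \eqref{eq:w-asym}. For the upper bound, we replace the factors of $\sigma^{\otimes m}$ by $\rho$ one after another, as in \cite{Winter16}. It then suffices to bound $E_F(\rho\otimes\omega)-E_F(\sigma\otimes\omega)$ for an arbitrary state $\omega_{A'B'}$.

Let $\sigma\otimes\omega=\sum_xp_x\psi_x$ be an optimal decomposition. Take $G$ from \eqref{eq:G}, and $\eta_x,\phi_x$ from \eqref{eq:eta}. Define states $\tau_x$ on $A'B'$ by $\eta_x\tau_x=\Tr_{AB}[(I-G^2)\psi_x]$. With $Q:=\rho-G\sigma G$ and $\bar\eta:=\sum_xp_x\eta_x=\Tr Q\leq\eps$, we have
\begin{equation}
\rho\otimes\omega=\sum_xp_x(1-\eta_x)\phi_x+Q\otimes\omega,\qquad\bar\eta\,\omega=\sum_xp_x\eta_x\tau_x.
\end{equation}
The term $Q\otimes\omega$ contributes at most $\bar\eta(\ln d+E_F(\omega))$ to the entanglement of formation, and $\bar\eta E_F(\omega)\leq\sum_xp_x\eta_xH(A')_{\tau_x}$. Concavity of entropy gives $(1-\eta_x)H(A')_{\phi_x}+\eta_xH(A')_{\tau_x}\leq H(A')_{\psi_x}$. Hence $E_F(\rho\otimes\omega)-E_F(\sigma\otimes\omega)$ is at most
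\begin{equation}
\sum_xp_x\Big[(1-\eta_x)\big(H(A|A')_{\phi_x}-H(A|A')_{\psi_x}\big)+\eta_x\big(\ln d-H(A|A')_{\psi_x}\big)\Big].
\end{equation}
By \cite[Theorem~1]{TT26}, any two states $\mu,\nu$ on $AA'$ satisfy
\begin{equation}
|H(A|A')_\mu-H(A|A')_\nu|\leq2\ln\big(d+\sqrt{d^2-1}\big)\arccos\Vert\sqrt\mu\sqrt\nu\Vert_1.
\end{equation}
Combine this with \eqref{eq:overlap}, monotonicity of fidelity, and the inequalities $(1-\eta)\arcsin\sqrt\eta\leq\sqrt\eta$ and $H(A|A')\geq-\ln d$. Each bracket is then at most $2\sqrt{\eta_x}\ln(2d)+2\eta_x\ln d$, and Jensen's inequality finishes the proof.
\end{proof}

\bigskip

An asymptotic LOCC conversion of $\sigma$ into $\rho$ at unit rate must consume at least $E_C(\rho)-E_C(\sigma)$ of pure entanglement per copy. So the term of order $\sqrt\eps\ln d$ in the cost of the conversion protocol of Schmitt and Sutter \cite[Lemma~2.1]{SS26} is necessary for any protocol that works for all nearby pairs.

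Squashed entanglement turns out to have a strictly smaller coefficient. Let $g(x):=(1+x)h(x/(1+x))$, which is concave and increasing on $[0,\infty)$, with $g(0)=0$ and $g(1)=2\ln2$.

\begin{theorem}\label{thm:sq}
For all $d\geq2$ and $\eps\in[0,1]$, with $v=v(\eps)$ as in \eqref{eq:v},
\begin{equation}
v\ln\lfloor d/2\rfloor\leq\Omega_{\sqe}(d,\eps)\leq v\ln d+5g(v).
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, we use a filtered extension of $\sigma$ on one part of $\rho$ and the trivial extension on the rest. The two are compared through the conditional entropy of a random measurement. We need the following facts from \cite{CW04}: $E_{\sqe}$ is convex, does not increase on average under local measurements, is at most $E_F$, and equals the entanglement entropy on pure states. Assume that $\eps>0$.

\step{Step 1: A random measurement.} Let $X_U$ be the outcome of measuring $A$ in a Haar-random orthonormal basis $U$. For a state $\omega_{AS}$, define
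\begin{equation}
\Gamma(A;S)_\omega:=\ln d-\int H(X_U|S)\,dU\ \in[0,\ln d].
\end{equation}
I claim that every state $\omega_{ABE}$ satisfies
\begin{equation}
I(A;B)\leq\ln d+\Gamma(A;B),\qquad I(A;B|E)\geq\Gamma(A;B)-\ln2.\label{eq:gamma}
\end{equation}
Dephasing $A$ is a uniform mixture of $d$ unitary conjugations, so $H(X_U|B)\leq H(A|B)+\ln d$. Hence $\Gamma(A;B)\geq-H(A|B)$, which gives the first inequality.

For the second, put $\omega_S^z:=d\,\langle z|\omega_{AS}|z\rangle_A$. Then $\int\omega_S^z\,dz=\omega_S$, and direct evaluation gives $\Gamma(A;S)=H(S)+\int\Tr[\omega_S^z\ln\omega_S^z]\,dz$. Writing $D(X\Vert Y):=\Tr[X(\ln X-\ln Y)]$ for positive semi-definite operators, we find that
\begin{multline}
\Gamma(A;BE)-\Gamma(A;B)-\Gamma(A;E)\\
=\int D(\omega_{BE}^z\Vert\omega_B^z\otimes\omega_E^z)\,dz-D(\omega_{BE}\Vert\omega_B\otimes\omega_E).\label{eq:superadd}
\end{multline}
By \eqref{eq:coherent}, $d^2\int|z\rangle\langle z|^{\otimes2}dz\leq2I$, and so $\int\omega_B^z\otimes\omega_E^z\,dz\leq2\,\omega_B\otimes\omega_E$. Joint convexity of $D$ and operator monotonicity of the logarithm show that \eqref{eq:superadd} is at least $-\ln2$. Data processing on $A$ gives
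\begin{equation}
I(A;B|E)\geq\int I(X_U;B|E)\,dU=\Gamma(A;BE)-\Gamma(A;E),
\end{equation}
and the claim follows. From now on, $\Gamma(\omega)$ means $\Gamma(A;B)_\omega$.

\step{Step 2: Almost affine functions.} We need the Alicki--Fannes--Winter argument \cite{AF04,Winter16} with one operator subnormalized. Let $F$ be a function on states with $|F|\leq M$ and
\begin{equation}
|F(p\mu+(1-p)\nu)-pF(\mu)-(1-p)F(\nu)|\leq\lambda h(p)\label{eq:affine}
\end{equation}
for all states $\mu,\nu$ and $p\in[0,1]$. If $t\in[0,1]$ and $\frac12\Vert t\mu-\nu\Vert_1\leq s$, then
\begin{equation}
|tF(\mu)-F(\nu)|\leq2sM+2\lambda g(s).\label{eq:afw}
\end{equation}
To see this, extend $F$ to positive semi-definite operators by homogeneity of degree one. If $\Tr X=a\leq1$ and $\Tr\Delta=b$, then
\begin{equation}
|F(X+\Delta)-F(X)-F(\Delta)|\leq\lambda(a+b)\,h\Big(\frac b{a+b}\Big)\leq\lambda g(b),
\end{equation}
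since the middle expression increases with $a$. Apply this to both sides of $t\mu+\Delta_-=\nu+\Delta_+$, where $\Delta_\pm$ are the positive and negative parts of $t\mu-\nu$. Concavity of $g$ then gives \eqref{eq:afw}.

For a conditional entropy, the expression inside the absolute value in \eqref{eq:affine} lies in $[0,h(p)]$. Thus $\Gamma-\frac12\ln d$ meets the hypotheses with $M=\frac12\ln d$ and $\lambda=1$. By \eqref{eq:gamma} and $I(A;B|E)\leq2\ln d$, the function
\begin{equation}
Y(\omega):=I(A;B|E)_\omega-\Gamma(\omega)-\ln d
\end{equation}
meets them with $M=\ln(2d)$ and $\lambda=2$.

\step{Step 3: The upper bound.} Let $|\psi\rangle_{ABER}$ purify an arbitrary extension of $\sigma$, and define $\phi$ by \eqref{eq:G} and \eqref{eq:eta}. Here $\eta\leq\eps$. Put $t:=\max\{1-2\eps,0\}$. Since $t\leq1-\eta$, there is a state $\tau_{AB}$ with $\rho=t\phi_{AB}+(1-t)\tau$. Convexity of $E_{\sqe}$, the first inequality in \eqref{eq:gamma}, and \eqref{eq:affine} for $\Gamma$ give
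\begin{align}
2E_{\sqe}(\rho)&\leq tI(A;B|E)_\phi+(1-t)I(A;B)_\tau\\
&\leq tY(\phi)+\ln d+t\Gamma(\phi)+(1-t)\Gamma(\tau)\\
&\leq tY(\phi)+\ln d+\Gamma(\rho)+h(t).
\end{align}
Subtracting $I(A;B|E)_\psi=Y(\psi)+\ln d+\Gamma(\sigma)$, we obtain
\begin{equation}
2E_{\sqe}(\rho)-I(A;B|E)_\psi\leq[tY(\phi)-Y(\psi)]+[\Gamma(\rho)-\Gamma(\sigma)]+h(t).\label{eq:sq-main}
\end{equation}
By \eqref{eq:overlap} and the choice of $t$,
\begin{equation}
\Vert t\phi-\psi\Vert_1^2=(1-t)^2+4t\big(1-|\langle\psi|\phi\rangle|^2\big)\leq(1-t)^2+4t\eps=(2v-\eps)^2.
\end{equation}
Two applications of \eqref{eq:afw} bound the right side of \eqref{eq:sq-main} by
\begin{equation}
(2v-\eps)\ln(2d)+4g(v)+\eps\ln d+2g(\eps)+h(t)\leq2v\ln d+9g(v).
\end{equation}
The last step uses $\eps\leq v\leq1$, $2v\ln2\leq g(v)$, and $h(t)\leq g(1-t)\leq2g(\eps)$. Optimizing over the extension of $\sigma$ and exchanging the two states proves the upper bound.

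\step{Step 4: The lower bound.} Let $m=\lfloor d/2\rfloor$. Let $\{|e_{i,0}\rangle\}_i$ and $\{|e_{i,1}\rangle\}_i$ be the standard and Fourier bases of $\mathbb C^m$. For $j\in\{0,1\}$, define
\begin{equation}
V_j:=\sum_{i=1}^m|i,j\rangle_A|i,j\rangle_B\langle e_{i,j}|,\qquad\pi_\pm:=\frac1{2m}(V_0\pm V_1)(V_0\pm V_1)^\dagger.
\end{equation}
The states $\pi_+$ and $\pi_-$ are orthogonal. The first is the flower state of \cite{HHHO05}, and Christandl and Winter proved that $E_{\sqe}(\pi_+)=\ln2+\frac12\ln m$ \cite{CW05}. As in \eqref{eq:pair}, add a summand $\mathbb C^{2m}$ to $B$, and let $\Phi$ be maximally entangled between $A=\mathbb C^{2m}$ and this summand. With $\eps':=\min\{\eps,1/2\}$, set
\begin{equation}
\rho:=(1-\eps)\pi_++\eps\Phi,\qquad\sigma:=(1-\eps')\pi_++\eps'\pi_-.
\end{equation}
Then $\frac12\Vert\rho-\sigma\Vert_1=\eps$, and measuring the summand shows that
\begin{equation}
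E_{\sqe}(\rho)\geq\ln2+\frac{1+\eps}2\ln m.
\end{equation}
Put $x:=\frac12-\sqrt{\eps'(1-\eps')}$, so that $2\sqrt{x(1-x)}=1-2\eps'$. The state $\sigma$ is the uniform mixture of the $2m$ vectors $(\sqrt{1-x}\,V_j+\sqrt x\,V_{1-j})|e_{i,j}\rangle$. Each has reduced spectrum $(1-x,x/m,\ldots,x/m)$. Hence $E_{\sqe}(\sigma)\leq E_F(\sigma)\leq\ln2+x\ln m$, and $E_{\sqe}(\rho)-E_{\sqe}(\sigma)\geq v\ln m$.
\end{proof}

\bigskip

I have not optimized the additive term in Theorem~\ref{thm:sq}, so the improvement over earlier upper bounds takes effect only for large $d$. Also, the states in Theorem~\ref{thm:lower} can have $d_B$ exponentially large in $d$. This is not needed for the order $\sqrt\eps\ln d$. The last example has $d_B\leq2d$, and since $E_{\sqe}\leq E_C\leq E_F$ \cite{CW04}, it separates all three measures by at least $v(\eps)\ln\lfloor d/2\rfloor$.

Two problems are left unresolved. The first concerns the values of $\eps$ not covered by Theorem~\ref{thm:lower}(a), where I do not know whether
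\begin{equation}
\Omega_F(d,\eps)\overset{?}{=}w_d(\eps).
\end{equation}
The cloning states realize only the angles $\beta_n$ with $n$ an integer, and it is possible that this discreteness is a feature of the exact answer. The second is whether regularization preserves the bound of Theorem~\ref{thm:upper}:
\begin{equation}
|E_C(\rho)-E_C(\sigma)|\overset{?}{\leq}w_d(\eps).
\end{equation}
By \eqref{eq:gap}, such a bound would be saturated by the same states. The factor of two in Corollary~\ref{cor:cost} arises because the entropy of one copy conditioned on the others can be negative. Since a counterexample would require $E_C\neq E_F$ for one of the two states, the question is whether nonadditivity of entanglement of formation can increase its worst-case sensitivity to noise.

\end{document}
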